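# The Critical Size of the Minimum Eigenvalue Constraint in Maximum Likelihood Estimation of Toeplitz Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood estimation of an $N\times N$ Hermitian Toeplitz covariance matrix from $M$ observations becomes a semi-infinite optimization problem when the smallest eigenvalue is required to be at least $\sigma>0$. We determine how small $\sigma$ may be. Suppose that the observations are independent segments of a stationary circular Gaussian process whose spectral density is bounded above and away from zero, that $\sigma$ does not exceed the infimum of this density, and that $M\to\infty$ and $M/N\to0$. We show that global solutions are consistent, in Bhattacharyya distance per coordinate, if and only if $\ln(1/\sigma)=o(M)$. We also show that, for circular Gaussian data with any positive definite Toeplitz covariance and $20M\le N$, with high probability the constraint is active with multiplicity of exact order $N/M$ for all sufficiently small $\sigma$.

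**Keywords:** minimum eigenvalue constraints, semi-infinite optimization, Toeplitz covariance matrices, maximum likelihood.

## 1 Introduction

In array processing and radar, one often has to estimate a Toeplitz covariance matrix from few observations. Let $\mathcal T$ be the real vector space of $N\times N$ Hermitian Toeplitz matrices, $N\ge2$. Let $z_1,\dots,z_M\in\mathbb C^N$ be independent, centered, circular Gaussian vectors with positive definite covariance $R_0\in\mathcal T$. The maximum likelihood method [3] minimizes

$$f(R)\triangleq\ln\det R+\operatorname{tr}(R^{-1}S),\qquad S\triangleq\frac1M\sum_{m=1}^M z_mz_m^*, \tag{1}$$

over the positive definite $R\in\mathcal T$. Among the examples that motivate his eigenvalue optimization algorithms, Polak [12] (see also [5]) replaces this problem by the semi-infinite problem

$$\min\Big\{f(R)\ \Big|\ R\in\mathcal T,\ \min_{|y|=1}\langle y,Ry\rangle\ge\sigma\Big\}. \tag{2}$$

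Problem (2) always has a global solution, and we write $\hat R$ for any such solution. The number $\sigma>0$ is left unspecified in [12]. We ask: *how small can $\sigma$ be before $\hat R$ ceases to estimate $R_0$?*

Fuhrmann and Miller [7] showed that, without the constraint, $f$ is unbounded below if the data lie in the range of a singular positive semidefinite Toeplitz matrix. When $2M\ge N$, a minimizer exists almost surely [1]. The guarantees for the global minimizer in [15] and [4] require $M\ge N$, although estimators based on averaging are accurate with far fewer observations [6]. We know of no error bound for (2) when $M\ll N$. The nearest analogue concerns finite mixtures, where a lower bound $\exp(-n^d)$, $0<d<1$, on the scale parameters preserves consistency with $n$ observations [13]. There the number of parameters is fixed, while here it is much larger than $M$.

We measure the error by the Bhattacharyya distance per coordinate,

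$$D(R)\triangleq\frac1N\sum_{i=1}^N\ln\cosh\big(\tfrac12\ln\mu_i\big), \tag{3}$$

where the $\mu_i$ are the eigenvalues of $R_0^{-1}R$. Our main result is Theorem 3. It concerns a fixed spectral density that is bounded above and away from zero, with $\sigma$ at most its infimum, $M\to\infty$ and $M/N\to0$. It states that

$$D(\hat R)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad \ln(1/\sigma)=o(M).$$

In particular, $\sigma=e^{-sM}$ fails for *every* $s>0$.

Section 2 proves sufficiency and Section 3 proves necessity. Section 4 determines, up to a constant factor, the multiplicity with which the constraint is active as $\sigma\to0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Integrals without limits, convolutions, and the norms $\|\cdot\|_p$ refer to the measure $dt/2\pi$ on the circle.

## 2 A Sufficient Condition for Consistency

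The feasible set of (2) is unbounded, so we begin with a weighted bound on its size.

**Lemma 1.** *Let $\eta\in(0,1]$, and let $\mathcal N\subset\{R\in\mathcal T\mid R\succeq I\}$ be a set whose points are at least $\eta$ apart in operator norm. Then*

$$\sum_{R\in\mathcal N}(\det R)^{-3}\le(30/\eta)^{2N}. \tag{4}$$

**Proof.** We use Lebesgue measure on the first column $(r_0,\dots,r_{N-1})\in\mathbb R\times\mathbb C^{N-1}$. For $R\succ0$, let $r_0=\rho_0\ge\dots\ge\rho_{N-1}>0$ be the ratios of consecutive leading principal minors, so that $\det R=\prod\rho_l$. Levinson's recursion gives

$$|r_l-c_l|^2=\rho_{l-1}(\rho_{l-1}-\rho_l),$$

where $c_l$ depends only on $r_0,\dots,r_{l-1}$. Integrating out the arguments of the numbers $r_l-c_l$ turns Lebesgue measure into

$$\pi^{N-1}\rho_0\cdots\rho_{N-2}\,d\rho_0\cdots d\rho_{N-1}. \tag{5}$$

If $R\succeq I/2$, then every $\rho_l\ge1/2$. Hence

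$$\int_{R\succeq I/2}(\det R)^{-3}dR\le\frac{2\pi^{N-1}}{N!}\Big(\int_{1/2}^\infty\rho^{-2}d\rho\Big)^N=\frac{2^{N+1}\pi^{N-1}}{N!}. \tag{6}$$

Let $K$ consist of the $X\in\mathcal T$ with zero diagonal and $I+X\succeq0$. By (5), with $\rho_0=1$, its $(2N-2)$-dimensional volume is at least $(\pi/2)^{N-1}/(N-1)!$. It is invariant under the maps $r_l\mapsto e^{\mathrm ilt}r_l$, so its centroid is $0$.

Milman and Pajor [10] proved that a convex body $K\subset\mathbb R^n$ with centroid $0$ satisfies $\operatorname{vol}(K\cap-K)\ge2^{-n}\operatorname{vol}K$. The unit ball of $\mathcal T$ contains $bI+X/2$ whenever $|b|\le1/2$ and $X\in K\cap-K$. Its volume is therefore at least

$$V\triangleq(\pi/32)^{N-1}/(N-1)!.$$

The open balls of radius $\eta/2$ about the points $R\in\mathcal N$ are disjoint, and their elements $R'$ satisfy $I/2\preceq R'\preceq3R/2$. By (6), the sum in (4) is at most

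$$\frac{(3/2)^{3N}\,2^{N+1}\pi^{N-1}}{N!\,(\eta/2)^{2N-1}V}\le864^N\eta^{-2N}.\qquad\square$$

We combine this with a weighted union bound of the kind used by Barron and Cover [2].

**Theorem 1.** *Suppose that $R_0\succeq\sigma I$, and let $g\triangleq(\det R_0)^{1/N}$. For every $M\ge1$, with probability at least $1-2e^{-N}$, every solution of (2) satisfies*

$$D(\hat R)\le\frac{3\ln(g/\sigma)+2\ln M+28}{M}. \tag{7}$$

**Proof.** A Gaussian integral gives, for each fixed $R\succ0$,

$$\mathbb E\exp\big(\tfrac M2[f(R_0)-f(R)]\big)=e^{-MND(R)}.$$

Let $\mathcal N$ be a maximal $(\sigma/M)$-separated subset of the feasible set. We multiply the above identity by $e^{MND(R)}\det(R/\sigma)^{-3}$ and sum over $\mathcal N$. Lemma 1 and Markov's inequality show that, with probability at least $1-e^{-N}$, all $R\in\mathcal N$ satisfy

$$MND(R)\le N+2N\ln(30M)+3\ln\det(R/\sigma)+\tfrac M2[f(R)-f(R_0)]. \tag{8}$$

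Also, $M\operatorname{tr}(R_0^{-1}S)$ is a sum of $MN$ independent unit exponentials. Thus $\operatorname{tr}(R_0^{-1}S)\le4N$ with probability at least $1-e^{-N}$.

Choose $R\in\mathcal N$ within $\sigma/M$ of $\hat R+(\sigma/M)I$. Then $\hat R\preceq R\preceq(1+2/M)\hat R$, so that

$$D(\hat R)\le D(R)+1/M,\qquad f(R)\le f(\hat R)+2N/M\le f(R_0)+2N/M.$$

Since $\ln\det R\le f(R)$, we also have $\ln\det(R/\sigma)\le N\ln(g/\sigma)+6N$. Substitution in (8) yields (7), because $21+2\ln30<28$. $\square$

## 3 Necessity of the Condition

We will use the following hypotheses. The lower bound $1$ in part (a) is only a normalization, since the data and $\sigma$ can be rescaled.

**Assumption 1.**

(a) *$R_0=T_N(w)$ is the Toeplitz matrix of a fixed measurable spectral density $w$, with $1\le w\le\kappa$.*

(b) *As $N\to\infty$, $M\to\infty$ and $M/N\to0$.*

(c) *$\sigma=\sigma_N\in(0,1]$.*

In this section, $C$ denotes positive constants that depend only on $\kappa$.

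The plan is as follows. Lowering $k$ eigenvalues to $e^{-sM}$ reduces $\ln\det R$ by about $sMk$. The eigenvectors must then be almost orthogonal to the data, which imposes a number of equations of order $Mk$. Lemma 2 solves these equations using lags of a single order of magnitude, at a cost of $CMk$ in $f$. Lemma 3 averages $J$ such solutions from different scales. The costs are quadratic and add across scales, so the total falls to $CMk/J$.

The bounded solution in Lemma 2 is obtained by duality, in the spirit of Kashin representations [9].

**Lemma 2.** *There is a positive integer $A$, depending only on $\kappa$, with the following property. Let $k\ge1$ and $L\ge AMk$ be integers. Let $\xi_l\in\mathbb C^{2M}$, $0\le l<4L$, be centered and jointly Gaussian, with the joint covariance of their real and imaginary parts between $I/(2\kappa)$ and $\kappa I/2$. Then, with probability at least $1-3e^{-M}$, there is a scalar polynomial $u(t)=\sum_{L<l<3L}u_le^{\mathrm ilt}$ such that*

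$$\|u\|_\infty^2\le\frac{CMk}{L},\qquad \sum_{j=0}^{k-1}\Big|\xi_j+\sum_lu_l\xi_{l+j}\Big|^2\le CMk\,e^{-2M}. \tag{9}$$

**Proof.** Let $K$ be the Fejér kernel, with $\hat K(l)=(1-|l|/L)_+$, and set

$$F(t)=e^{2\mathrm iLt}K(t),\qquad Y(t)=L^{-1/2}\sum_{l<4L}\xi_le^{\mathrm ilt},\qquad Z=F*Y.$$

With $c=(c_j)\in(\mathbb C^{2M})^k$ we associate $P(t)=\sum_{j<k}c_je^{\mathrm ijt}$, so that $\|P\|_2=|c|$. Let $\alpha=1/(6\sqrt\kappa)$ and $h=\alpha^2/(2k)$.

**(a) A local estimate.** Let $W$ be either $Y$ or $Z$. Then $W(t)=L^{-1/2}\sum\beta_l\xi_le^{\mathrm ilt}$, with $0\le\beta_l\le1$ and $L/2\le\sum\beta_l^2\le4L$. Define seminorms on $\mathbb C^{2M}$ by

$$n_t(y)\triangleq\frac1h\int_0^h|y^*W(t+\theta)|\,d\theta.$$

For $|y|=1$, we have $\mathbb E|y^*W(t)|^2\le4\kappa$, and $\operatorname{Re}y^*W(t)$ has variance at least $1/(4\kappa)$. Hence

$$2\alpha\le\mathbb E\,n_t(y)\le1/(3\alpha).$$

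By the Cauchy–Schwarz inequality and Parseval's identity, $n_t(y)$ is a Lipschitz function of the underlying standard Gaussian vector, with constant $(\pi\kappa/(hL))^{1/2}$. It therefore deviates from its mean by more than $x$ with probability at most $2e^{-AMx^2/C}$.

Let $\Delta(t)\ge0$ be the least number such that

$$(\alpha-\Delta(t))|y|\le n_t(y)\le(\alpha^{-1}+\Delta(t))|y|\quad\text{for all }y. \tag{10}$$

Take an $(\alpha^2/2)$-net of the unit sphere with at most $(6/\alpha^2)^{4M}$ points. If the largest deviation on the net is $x$, then on the whole sphere

$$5\alpha/3-2x\le n_t(y)\le2/(3\alpha)+2x.$$

Thus $\Delta(t)\le2(x-\alpha/3)_+$. For large enough $A$, a union bound and integration of the tail give $\mathbb E\Delta(t)^2\le e^{-3M}$ for every $t$. By Markov's inequality, $\|\Delta\|_2\le e^{-M}$ for both choices of $W$, with probability at least $1-2e^{-M}$. We assume this from now on.

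**(b) A global estimate.** We have

$$\|P^*W\|_1=\int\frac1h\int_0^h|P(t+\theta)^*W(t+\theta)|\,d\theta.$$

Replacing $P(t+\theta)$ by $P(t)$ gives $\int n_t(P(t))$, with an error of at most

$$\int_0^h\Big(\int n_t(P'(t+\theta))\Big)d\theta\le hk\big(\alpha^{-1}\|P\|_1+e^{-M}|c|\big).$$

Here we used (10) and Bernstein's inequality $\|P'\|_p\le k\|P\|_p$, which also holds for vector coefficients. Using (10) again, we obtain, for all $c$,

$$\frac\alpha2\|P\|_1-2e^{-M}|c|\le\|P^*W\|_1\le\frac2\alpha\|P\|_1+2e^{-M}|c|. \tag{11}$$

**(c) Restricting the frequencies.** Let $\Gamma\triangleq F*(P^*Y)$. Then

$$\|\Gamma-P^*Z\|_1\le\int K(\theta)\,\big\|(P-P(\cdot+\theta))^*Y\big\|_1.$$

For $|\theta|\le\pi$, we have

$$\|P-P(\cdot+\theta)\|_1\le\min\{2,k|\theta|\}\|P\|_1\le(2k|\theta|)^{1/2}\|P\|_1.$$

Also $K(\theta)\le\min\{L,\pi^2/(L\theta^2)\}$, so $\int K(\theta)|\theta|^{1/2}\le CL^{-1/2}$. The upper bound in (11), for $Y$, now gives

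$$\|\Gamma-P^*Z\|_1\le C(k/L)^{1/2}\|P\|_1+4e^{-M}|c|.$$

For large enough $A$, the lower bound in (11), for $Z$, yields

$$\tfrac\alpha4\|P\|_1\le\|\Gamma\|_1+6e^{-M}|c|. \tag{12}$$

**(d) Duality.** Let $B(t)=\sum_{j<k}\xi_je^{\mathrm ijt}$. This is a Gaussian vector in $\mathbb R^{4M}$ with covariance at most $\kappa kI/2$. Hence $\mathbb E(|B(t)|-C\sqrt{Mk})_+^2\le ke^{-3M}$ for a suitable $C$. With probability at least $1-e^{-M}$, it follows that

$$\big\|(|B|-C\sqrt{Mk})_+\big\|_2\le\sqrt k\,e^{-M}.$$

Since $\sum c_j^*\xi_j=\int P^*B$, (12) implies that, for some $\beta\le C\sqrt{Mk}$ and all $c$,

$$\Big|\sum_{j<k}c_j^*\xi_j\Big|\le\beta\|\Gamma\|_1+\beta e^{-M}|c|. \tag{13}$$

For a bounded function $\chi$, let $u=L^{-1/2}F*\chi$. Its frequencies lie in $(L,3L)$, and comparison of Fourier coefficients gives

$$\int\chi(-t)\Gamma(t)=\sum_{j<k}c_j^*\sum_lu_l\xi_{l+j}.$$

The right-hand side of (13) is therefore the support function of the compact convex set

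$$\Big\{\Big(\sum_lu_l\xi_{l+j}\Big)_{j<k}+\delta\ \Big|\ \|\chi\|_\infty\le\beta,\ |\delta|\le\beta e^{-M}\Big\}.$$

By (13), this set contains $(-\xi_j)_{j<k}$. Since $\|F\|_1=1$, this proves (9). $\square$

Next, we turn these polynomials into a feasible matrix. We use the classical description of the maximizing vectors of a Hankel matrix with a unimodular symbol (see [11]), and verify the part that we need.

**Lemma 3.** *Suppose that Assumption 1(b) holds and that the observations have covariance $\Sigma$, with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. For each $s\in(0,1]$ there is an $\epsilon\ge e^{-C/s}$, depending only on $s$ and $\kappa$, such that, with probability tending to one, some $R\in\mathcal T$ satisfies*

$$R\succeq e^{-sM}I,\qquad f(R)\le\operatorname{tr}\Sigma+\|\Sigma-I\|_F^2-\epsilon N. \tag{14}$$

**Proof.** Let $J$ be a fixed integer, to be chosen at the end, and set

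$$\tau=e^{-sM},\qquad d=\lfloor N/2\rfloor,\qquad k=\Big\lfloor\frac{N}{3^{J+1}AM}\Big\rfloor.$$

Then $k=o(N)$ and $Mk=(1-o(1))N/(3^{J+1}A)$. We number coordinates from $0$.

**(a) Averaging over scales.** For $l<d$, let

$$\xi_l=\big(z_{m,l},\ \overline{z_{m,N-1-l}}\big)_{m\le M}\in\mathbb C^{2M}.$$

We apply Lemma 2 with $L=L_q\triangleq3^{q-1}AMk$, for $q=1,\dots,J$. This is possible because $4L_J\le4N/9\le d$ for large $N$. Let $u$ be the average of the $J$ resulting polynomials, and let $E=1+u$. These polynomials have disjoint sets of frequencies, so (9) gives

$$\|u\|_\infty\le\frac CJ,\qquad\sum_ll|u_l|^2\le\frac1{J^2}\sum_{q=1}^J3L_q\frac{CMk}{L_q}\le\frac{CMk}J, \tag{15}$$

$$\sum_{j<k}\Big|\sum_l\hat E(l)\xi_{l+j}\Big|^2\le CMk\,e^{-2M}. \tag{16}$$

We take $J$ large enough that $\|u\|_\infty\le1/8$.

**(b) A Hankel contraction.** Let

$$\psi=E/\bar E,\qquad\phi(t)=e^{\mathrm i(k-1)t}\psi(t),\qquad H=\big(\hat\phi(i+j)\big)_{0\le i,j<d}.$$

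The function $1/\bar E=\sum_{n\ge0}(-\bar u)^n$ has no positive frequencies, so $\hat\phi(l)=0$ for $l\ge d$. The entries of $Hv$ are Fourier coefficients of $\phi(t)\sum_lv_le^{-\mathrm ilt}$. Since $|\phi|=1$, we have $\|H\|\le1$.

For $j<k$, let $v^{(j)}\in\mathbb C^d$ have entries $v_l^{(j)}=\overline{\hat E(l-j)}$. The identity $\phi e^{-\mathrm ijt}\bar E=e^{\mathrm i(k-1-j)t}E$ shows that

$$(Hv^{(j)})_l=\hat E(l-k+1+j), \tag{17}$$

and that $H$ is isometric on the $k$-dimensional span $V$ of these vectors. On the other hand, $\|\psi-1\|_\infty\le2/7$, so $H$ is within $2/7$ of a matrix of rank $k$. Thus $H$ has $k$ singular values equal to $1$, and the others are at most $2/7$.

The map $\zeta\mapsto\zeta/\bar\zeta$ is $(16/7)$-Lipschitz on the disk $|\zeta-1|\le1/8$. We apply Douglas's identity

$$\sum_l|l||\hat\psi(l)|^2=\iint\frac{|\psi(t)-\psi(t')|^2}{|e^{\mathrm it}-e^{\mathrm it'}|^2}$$

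to $\psi$ and to $u$. Together with (15), it gives

$$\|H\|_F^2=\sum_{l\ge0}(l+1)|\hat\phi(l)|^2\le k+\sum_l|l||\hat\psi(l)|^2\le k+\frac{CMk}J. \tag{18}$$

**(c) The Toeplitz matrix.** Let $R\in\mathcal T$ have unit diagonal and

$$R_{ij}=(1-\tau)\,\hat\phi(N-1-i+j),\qquad i>j.$$

List the first $d$ coordinates in their usual order and the last $d$ in reverse order. Then $R$ becomes

$$\begin{pmatrix}I&(1-\tau)H^*\\(1-\tau)H&I\end{pmatrix},$$

with an additional diagonal entry $1$ if $N$ is odd. It has the eigenvalue $\tau$ on the space $\{(v,-Hv)\mid v\in V\}$, and its other eigenvalues exceed $2/3$. Pairing the eigenvalues that belong to the same singular value of $H$, we obtain

$$R\succeq\tau I,\qquad\ln\det R\le k\ln(2\tau). \tag{19}$$

Let $\Pi$ be the orthogonal projection onto that space. By (17), the inner product of $(v^{(j)},-Hv^{(j)})$ with $z_m$ is the difference of two entries of the residual vector in (16), one of them conjugated. Moreover, $|\sum b_jv^{(j)}|\ge\frac78|b|$, because $|E|\ge7/8$. Hence

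$$\operatorname{tr}(\Pi S)\le Cke^{-2M}\le Ck\tau. \tag{20}$$

**(d) The cost.** Let $X=I-R$ and $G(X)=I+X+\frac32X^2$. The identity $\lambda^{-1}=1+(1-\lambda)+(1-\lambda)^2/\lambda$ shows that

$$R^{-1}\preceq\tau^{-1}\Pi+G(X). \tag{21}$$

We have $\|X\|\le1$, but $X$ depends on the data, so we need a uniform estimate. For a fixed Hermitian $G$ with $\|G\|\le4$ and for $\eta\in(0,1)$, Bernstein's inequality for sums of exponential variables gives

$$\mathbb P\big(|\operatorname{tr}G(S-\Sigma)|>\eta N\big)\le2e^{-\eta^2MN/C}.$$

The unit ball of $\mathcal T$ has an $\eta$-net with at most $(3/\eta)^{2N}$ points, and $G(\cdot)$ is $4$-Lipschitz on it. Also, $\operatorname{tr}S\le2\kappa N$ with probability tending to one. Since $M\to\infty$, it follows that $\operatorname{tr}G(X)(S-\Sigma)=o(N)$ in probability, uniformly on that ball.

Since $\operatorname{tr}X=0$, we have

$$\operatorname{tr}G(X)\Sigma=\operatorname{tr}\Sigma+\operatorname{tr}X(\Sigma-I)+\tfrac32\operatorname{tr}X^2\Sigma\le\operatorname{tr}\Sigma+\|\Sigma-I\|_F^2+C\|X\|_F^2.$$

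Combining this with $\|X\|_F^2\le2\|H\|_F^2$ and (18)–(21), we obtain

$$f(R)\le\operatorname{tr}\Sigma+\|\Sigma-I\|_F^2-(s-C/J)Mk+o(N).$$

We now choose $J$ to be of order $1/s$, and large enough that $C/J\le s/2$ and $\|u\|_\infty\le1/8$. Then (14) holds with $\epsilon=s/(3^{J+2}A)$. $\square$

We will use Szegő's limit theorem [8], which states that $N^{-1}\ln\det T_N(w)\to\int\ln w$ when $w$ is bounded above and away from zero.

**Theorem 2.** *Suppose that Assumption 1 is satisfied and that $\sigma\le e^{-sM}$ for a fixed $s\in(0,1]$. Then, with probability tending to one, every solution of (2) satisfies*

$$\frac1N\ln\det\hat R\le\int\ln w-e^{-C/s}. \tag{22}$$

**Proof.** Let $w_n$ be the Fejér mean of $w$ of degree $n$. Then $1\le w_n\le\kappa$ and $w_n\to w$ in $L^2$. By the Fejér–Riesz theorem, $w_n=|b|^2$ for a polynomial $b$ of degree at most $n$. Let $B$ be the corresponding $N\times(N+n)$ convolution matrix, so that $BT_{N+n}(v)B^*=T_N(w_nv)$ for every symbol $v$.

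We may realize the data as $z_m=B\zeta_m$, where the $\zeta_m$ are independent circular Gaussian vectors with covariance $\Sigma=T_{N+n}(w/w_n)$. For fixed $n$, let $R'$ be the matrix that Lemma 3 provides for the $\zeta_m$, and let $R=BR'B^*$. This matrix is Toeplitz. It is feasible for (2), because $BB^*=T_N(w_n)\succeq I$.

We have $B^*R^{-1}B\preceq(R')^{-1}$. Eigenvalue interlacing, applied to the compression of $R'$ by $(BB^*)^{-1/2}B$, gives

$$\det R\le e^{nsM}\det(BB^*)\det R'.$$

Finally, $\|\Sigma-I\|_F^2\le(N+n)\|w/w_n-1\|_2^2$ and $nsM=o(N)$. Hence (14) and Szegő's theorem yield

$$\frac{f(\hat R)}N\le\frac{f(R)}N\le\int\ln w_n+\int\frac w{w_n}+\Big\|\frac w{w_n}-1\Big\|_2^2-\epsilon+o(1).$$

The number $\epsilon$ does not depend on $n$. Fixing a large $n$, we conclude that, with probability tending to one,

$$f(\hat R)/N\le\int\ln w+1-\epsilon/2. \tag{23}$$

It remains to estimate the trace term in $f(\hat R)$. The matrices $\sigma I+\lambda(\hat R-\sigma I)$ are feasible for all $\lambda\ge0$. Setting the derivative of $f$ at $\lambda=1$ equal to zero gives

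$$N-\operatorname{tr}(\hat R^{-1}S)=\sigma\operatorname{tr}(\hat R^{-1}-\hat R^{-1}S\hat R^{-1})\le\sigma\operatorname{tr}\hat R^{-1}. \tag{24}$$

Since $R_0\succeq I$, each eigenvalue of $\hat R$ below $\sqrt\sigma$ contributes at least $\frac15\ln(1/\sigma)$ to $ND(\hat R)$ when $M$ is large. By Theorem 1, $ND(\hat R)\le4N\ln(1/\sigma)/M$ with probability tending to one. There are then at most $20N/M$ such eigenvalues, and the right-hand side of (24) is at most $20N/M+N\sqrt\sigma=o(N)$. Together with (23), this proves (22). $\square$

**Theorem 3.** *Suppose that Assumption 1 is satisfied, and let $\hat R$ be any measurable choice of global solution of (2). Then the following are equivalent:*

(a) *$\ln(1/\sigma)/M\to0$;*

(b) *$D(\hat R)\to0$ in probability;*

(c) *$(\det\hat R)^{1/N}$ converges in probability to $\exp\int\ln w$, the one-step prediction error variance of the process.*

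**Proof.** Theorem 1 shows that (a) implies (b). By the convexity of $\ln\cosh$,

$$D(\hat R)\ge\ln\cosh\Big(\frac{\ln\det\hat R-\ln\det R_0}{2N}\Big). \tag{25}$$

Hence (b) implies (c), by Szegő's theorem. If (a) fails, then $\sigma\le e^{-sM}$ along a subsequence, for some $s\in(0,1]$. Theorem 2, applied along that subsequence, shows that (c) fails. $\square$

## 4 Multiplicity of the Minimum Eigenvalue

We now fix $N$ and $M$, allow any positive definite $R_0\in\mathcal T$, and let $\sigma\to0$. The multiplicity of $\sigma$ as an eigenvalue of $\hat R$ measures how nonsmooth the constraint is at the solution.

Let $a(t)\triangleq(e^{\mathrm i(l-(N-1)/2)t})_{l=0}^{N-1}$. By Carathéodory's theorem [8], a positive semidefinite matrix in $\mathcal T$ of rank $n<N$ has the form

$$\sum_{j=1}^n\rho_j\,a(t_j)a(t_j)^*, \tag{26}$$

with $\rho_j>0$ and distinct nodes $t_j\in[0,2\pi)$. This extends to $n=N$, by first subtracting the largest admissible multiple of $a(0)a(0)^*$. We define $\nu$ by letting $N-\nu$ be the least number of vectors $a(t)$ whose span contains all the observations.

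Let $\mathcal P_n$ be the space of real forms of degree $n$ in $\cos(t/2)$ and $\sin(t/2)$. Let $\mathcal H_n\subset\mathcal P_n$ be the closed cone of forms that split into real linear factors. The entries of $a(\cdot)$ are a basis of the complexification of $\mathcal P_{N-1}$. Hence we can identify $z\in\mathbb C^N$ with a real-linear map $z[\cdot]:\mathcal P_{N-1}\to\mathbb C$, in such a way that $a(t)[p]=p(t)$.

For $1\le k\le N$, we call a nonzero $p\in\mathcal P_{N-k}$ an *annihilator* if

$$z_m[pq]=0\quad\text{for all }q\in\mathcal P_{k-1}\text{ and all }m.$$

If $p$ has $N-k$ distinct zeros $t_j$, a dimension count shows that this holds exactly when the data lie in the span of the $a(t_j)$.

**Lemma 4.** *Almost surely, $\nu\le N/(2M+1)$, and the existence of an annihilator in $\mathcal H_{N-k}$ implies that $\nu\ge k$.*

**Proof.** The set of data with $\nu\ge k$ is semialgebraic, and it is smoothly parametrized by $(2M+1)(N-k)$ real numbers. It has measure zero in $\mathbb R^{2MN}$ if $(2M+1)k>N$.

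The data annihilated by a given $p\ne0$ form a subspace of constant dimension that varies continuously with $p$. Forms with distinct zeros are dense in $\mathcal H_{N-k}$. Hence data with an annihilator in $\mathcal H_{N-k}$ lie in the closure of $\{\nu\ge k\}$. A semialgebraic set differs from its closure by a set of measure zero. $\square$

**Theorem 4.** *Almost surely there is a $\sigma_0>0$, depending on the data, such that for $\sigma<\sigma_0$ every solution of (2) has exactly $\nu$ eigenvalues equal to $\sigma$.*

**Proof.** Fix data for which Lemma 4 holds. Suppose that the conclusion fails for solutions $R_i$ with $\sigma_i\to0$. Passing to a subsequence, we may assume that exactly $k$ eigenvalues of $R_i$ tend to zero and that the others stay away from zero. Since $\lambda R_i$ is feasible for $\lambda\ge1$, we have $\operatorname{tr}(R_i^{-1}S)\le N$, and hence $S\preceq NR_i$.

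We first show that $k\le\nu$, assuming $k\ge1$. Using (26), write $R_i=\sum_{j=1}^Nb_jb_j^*$, with $b_j=\sqrt{\rho_j}\,a(t_j)$. Select $N-k$ of these vectors with the largest Gram determinant. By the Cauchy–Binet formula, the Gram determinants of all $n$-element subsets sum to $e_n$, the $n$th elementary symmetric function of the eigenvalues. Thus the squared distance of each $b_j$ from the selected span is at most

$$\binom Nk\frac{e_{N-k+1}}{e_{N-k}}\to0.$$

Since $S\preceq NR_i$, the distance of each $z_m$ from that span also tends to zero. The normalized forms vanishing at the selected nodes therefore accumulate at an annihilator in $\mathcal H_{N-k}$. By Lemma 4, $k\le\nu$.

By the definition of $\nu$, some matrix (26) of rank $N-\nu$ contains the data in its range. Adding $\sigma_iI$ to it shows that

$$\ln\det R_i\le f(R_i)\le\nu\ln\sigma_i+O(1).$$

This forces $k=\nu$ and shows that the $R_i$ are bounded. If $\nu=0$, we already have a contradiction. Otherwise, we may assume that $R_i\to T$, where $T$ has rank $N-\nu$ and $S\preceq NT$.

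Let $(\lambda_j,y_j)$, $j\le\nu$, be the smallest eigenvalues of $R_i$ and corresponding orthonormal eigenvectors. Then

$$0\ge f(R_i)-f(T+\sigma_iI)=\sum_{j=1}^\nu\Big(\ln\frac{\lambda_j}{\sigma_i}+\frac{y_j^*Sy_j}{\lambda_j}\Big)+o(1).$$

All terms in the sum are nonnegative, so they tend to zero. Consequently,

$$G_i\triangleq\sigma_i(R_i^{-1}-R_i^{-1}SR_i^{-1})\to\Pi,$$

where $\Pi$ is the orthogonal projection onto $\ker T$.

By first-order optimality, the trigonometric polynomial $g_i(t)=a(t)^*G_ia(t)$ is nonnegative, and it vanishes at the nodes of a representation (26) of $R_i-\sigma_iI$. It converges in $C^2$ to $|\Pi a(t)|^2$. Ordinary and confluent Vandermonde matrices have full rank, so this limit vanishes only at the $N-\nu$ nodes of $T$, and has a positive second derivative at each of them. For large $i$, $g_i$ therefore has at most $N-\nu$ zeros.

Hence $\operatorname{rank}(R_i-\sigma_iI)\le N-\nu$. All $\nu$ small eigenvalues equal $\sigma_i$, which is a contradiction. $\square$

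To bound $\nu$ from below, we use Wendel's inequality [14]. If $n$ random vectors in $\mathbb R^d$ are independent and symmetric, the probability that their convex hull misses the origin is at most $\mathbb P(\mathrm{Bin}(n-1,\frac12)<d)$.

**Theorem 5.** *For every positive definite $R_0\in\mathcal T$ and every $M\ge1$, with probability at least $1-e^{-N/13}$,*

$$\Big\lfloor\frac N{20M}\Big\rfloor\le\nu\le\frac N{2M+1}. \tag{27}$$

**Proof.** The upper bound is in Lemma 4. Let $k=\lfloor N/(20M)\rfloor$, and assume that $k\ge1$.

Represent $R_0$ by (26), and choose a $t_0$ that is not a node. Division by $\sin^n((t-t_0)/2)$ identifies $\mathcal P_n$ with the real polynomials of degree at most $n$ in $x=\cot((t-t_0)/2)$. With the nodes ordered as $x_1<\dots<x_N$, we have

$$z_m[p]=\sum_{j=1}^N\gamma_{mj}\,p(x_j),$$

where the $\gamma_{mj}$ are independent centered Gaussians. Let $\omega(x)=\prod_j(x-x_j)$, and set

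$$v_j=\big(\omega'(x_j)\gamma_{mj}x_j^l\big)_{m\le M,\ 0\le l<k}\in\mathbb R^{2Mk}.$$

These vectors are independent and symmetric.

For each set $I$ of $k-1$ indices, let $q_I(x)=\prod_{i\in I}(x-x_i)$. We apply Wendel's inequality to the vectors $q_I(x_j)v_j$, $j\notin I$. By a union bound and Hoeffding's inequality, all these convex hulls contain the origin, except with probability at most

$$\binom N{k-1}\,\mathbb P\big(\mathrm{Bin}(N-k,\tfrac12)<2Mk\big)\le(20e)^{N/20}e^{-9N/32}\le e^{-N/13}.$$

We thus obtain nonzero vectors $c^I\in\mathbb R^N$, vanishing on $I$, with $c_j^Iq_I(x_j)\ge0$ and $\sum_jc_j^Iv_j=0$.

For a nonzero real polynomial $q$ of degree less than $k$, define

$$\beta_I(q)=\Big(\min_{j\notin I}q(x_j)q_I(x_j)\Big)_+,\qquad c(q)=\sum_I\big(\beta_I(q)-\beta_I(-q)\big)c^I.$$

The map $c(\cdot)$ is continuous and odd. In every summand, a nonzero $j$th entry has the sign of $q(x_j)$.

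At least one summand is nonzero. Indeed, consider the polynomials of degree less than $k$ whose value at each node is zero or has the same sign as $q$. They form a nonzero pointed polyhedral cone. An extreme ray of this cone vanishes at $k-1$ nodes, so it is generated by some $\pm q_I$, and then $\beta_I(\pm q)>0$.

Hence $c(q)\ne0$, and its nonzero entries change sign at most $k-1$ times. By the Borsuk–Ulam theorem on the sphere $S^{k-1}$, some $c=c(q)$ satisfies

$$\sum_jc_jx_j^l=0,\qquad 0\le l\le k-2. \tag{28}$$

Let $p(x)=\omega(x)\sum_jc_j/(x-x_j)$. This polynomial is nonzero, and by (28) its degree is at most $N-k$. It is an annihilator, because $p(x_j)=c_j\omega'(x_j)$ and $\sum c_jv_j=0$.

Suppose that $c$ has $n$ nonzero entries. Then $p$ has $N-n$ factors $x-x_j$ from the remaining nodes. Its other factor vanishes between any two consecutive support points at which $c$ has the same sign, and there are at least $n-k$ such pairs. Thus $p\in\mathcal H_{N-k}$, and Lemma 4 gives $\nu\ge k$. $\square$

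## 5 Conclusion

When observations are scarce, the size of $\sigma$ decides whether (2) estimates the covariance. Under Assumption 1, every subexponentially small $\sigma$, measured against $M$, gives a consistent estimate, however large $N$ is. Every exponentially small $\sigma$ biases even $(\det\hat R)^{1/N}$. When $20M\le N$ and $\sigma$ is small enough, with high probability the constraint is active on an eigenspace of dimension proportional to $N/M$. Solving (2) in this regime calls for methods that tolerate multiple eigenvalues, as those of [12] are designed to do.

Our results concern global solutions, and say nothing about the local solutions that a descent method may find. We have also not determined the size of the error when $\sigma=e^{-sM}$, $0<s\le1$. Under Assumption 1, (7), (22) and (25) place $D(\hat R)$ asymptotically between $e^{-C/s}$ and $3s$.

## References

[1] A. Aubry, P. Babu, A. De Maio and M. Rosamilia (2023), "New Methods for MLE of Toeplitz Structured Covariance Matrices with Applications to RADAR Problems," arXiv:2307.03923.

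[2] A. R. Barron and T. M. Cover (1991), "Minimum Complexity Density Estimation," *IEEE Trans. Information Theory*, Vol. 37, pp. 1034-1054.

[3] J. P. Burg, D. G. Luenberger and D. L. Wenger (1982), "Estimation of Structured Covariance Matrices," *Proc. IEEE*, Vol. 70, pp. 963-974.

[4] D. Busbib and A. Wiesel (2025), "The Optimization Landscape of Carathéodory Decomposition of Toeplitz Covariances," arXiv:2511.01605.

[5] L. M. Davis, R. J. Evans and E. Polak (1998), "Maximum Likelihood Estimation of Positive Definite Hermitian Toeplitz Matrices Using Outer Approximations," *Proc. IEEE Workshop on Statistical Signal and Array Processing*, pp. 49-52.

[6] Y. C. Eldar, J. Li, C. Musco and C. Musco (2019), "Sample Efficient Toeplitz Covariance Estimation," arXiv:1905.05643.

[7] D. R. Fuhrmann and M. I. Miller (1988), "On the Existence of Positive-Definite Maximum-Likelihood Estimates of Structured Covariance Matrices," *IEEE Trans. Information Theory*, Vol. 34, pp. 722-729.

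[8] U. Grenander and G. Szegő (1958), *Toeplitz Forms and Their Applications*, University of California Press, Berkeley.

[9] Yu. Lyubarskii and R. Vershynin (2010), "Uncertainty Principles and Vector Quantization," *IEEE Trans. Information Theory*, Vol. 56, pp. 3491-3501.

[10] V. D. Milman and A. Pajor (2000), "Entropy and Asymptotic Geometry of Non-Symmetric Convex Bodies," *Advances in Mathematics*, Vol. 152, pp. 314-335.

[11] V. V. Peller (2003), *Hankel Operators and Their Applications*, Springer, New York.

[12] E. Polak (2000), "First-Order Algorithms for Optimization Problems with a Maximum Eigenvalue/Singular Value Cost and or Constraints," Memorandum UCB/ERL M00/17, University of California, Berkeley.

[13] K. Tanaka and A. Takemura (2006), "Strong Consistency of the Maximum Likelihood Estimator for Finite Mixtures of Location-Scale Distributions When the Scale Parameters Are Exponentially Small," *Bernoulli*, Vol. 12, pp. 1003-1017.

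[14] J. G. Wendel (1962), "A Problem in Geometric Probability," *Mathematica Scandinavica*, Vol. 11, pp. 109-111.

[15] P. Zwiernik, C. Uhler and D. Richards (2017), "Maximum Likelihood Estimation for Linear Gaussian Covariance Models," *J. Royal Statistical Society, Series B*, Vol. 79, pp. 1269-1292.
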